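\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\Hu}{\mathbf{H}}
\newcommand{\Ro}{\mathbf{R}}
\newcommand{\AR}{\mathcal{A}^R}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{A Quasi-Polynomial Approximation Scheme for Cooperative Inverse Reinforcement Learning with a Maximum-Entropy Human and Bounded Stakes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Cooperative Inverse Reinforcement Learning (CIRL), a robot helps a human whose reward function it does not know. Malik et al.\ gave a Bellman update for this game in which the human may respond noisily to her Q-values, but planning with it remains exponentially expensive. We show that the noise can remove this barrier. Suppose that the stakes are bounded, meaning that the per-step reward bounds have discounted sum at most one, and that the human follows the maximum causal entropy model at any fixed rationality level. Then for every fixed $\varepsilon$, a randomized algorithm finds a plan within $\varepsilon$ of optimal in time quasi-polynomial in the horizon and the numbers of states and actions. The dynamics are arbitrary, and the time does not depend on the number of reward parameters. The same holds for other analytic, monotone human models, including the Boltzmann model of Malik et al.\ with $\beta<1$. For a rational human the problem is NP-hard. The key fact is that the value of every conditional plan, however long, is close to a low-degree polynomial in the reward vector whose coefficients have small total size. A polylogarithmic number of sampled reward functions therefore evaluates all plans at once.
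\end{abstract}

\section{Introduction}

A capable assistant with the wrong objective can do a great deal of harm, and people are poor at writing their objectives down. Cooperative Inverse Reinforcement Learning (CIRL) \cite{cirl} treats this \emph{value alignment} problem as a game. A human $\Hu$ and a robot $\Ro$ share a reward function, but its parameter $\theta\in\Theta$ is known only to $\Hu$. The robot has to work on the task while it learns what the task is.

In the cooking game of Malik et al.\ \cite{malik}, the two players prepare ingredients and are paid 1 if the result is the dish that $\Hu$ wanted. Now picture a larger kitchen. A meal takes hundreds of steps, any of which may fail, and $\Hu$'s taste may be any assignment of scores in $[0,1]$ to the dishes. Can $\Ro$ still find a nearly optimal plan?

Malik et al.\ observed that $\Hu$'s Q-values can be computed from $\Ro$'s plan, so her decision rules need not be enumerated. This removes an exponential factor from each Bellman update. It also allows $\Hu$ to be suboptimal, as long as her choices are a function of those Q-values. Two obstacles remain. The number of plans is doubly exponential in the horizon, and each plan is summarized by a vector with a coordinate for every $\theta$. For a rational human some such obstacle is unavoidable, since even a single exchange is hard to approximate beyond a factor $1-1/e$ \cite{anan}.

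We show that a noisy human changes the complexity of the problem. All our positive results assume \emph{bounded stakes} (Section~\ref{games}) and a \emph{regular} human model (Section~\ref{regular}). The maximum causal entropy model is regular at every fixed rationality level. Our contributions are as follows.

\medskip\noindent\textbf{1. A Structure Theorem:} Up to error $\varepsilon$, the value of every conditional plan is a polynomial of degree $O(\log(1/\varepsilon))$ in the reward vector. For fixed $\varepsilon$, the absolute values of its coefficients have a sum that is polylogarithmic in the number of states. Neither bound depends on the horizon or the dynamics (Theorem~\ref{poly}).

\medskip\noindent\textbf{2. An Approximation Scheme:} For fixed $\varepsilon$, a polylogarithmic number of samples from the prior estimates the value of all plans simultaneously (Theorem~\ref{sample}). Value iteration on these samples finds a plan within $\varepsilon$ of optimal in quasi-polynomial time, even when $\Theta$ is infinite (Theorem~\ref{scheme}). We know of no earlier near-optimal CIRL planner for arbitrary dynamics that is subexponential in both the horizon and $|\Theta|$.

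\medskip\noindent\textbf{3. Limits:} The problem is NP-hard if the rationality level may grow logarithmically with the size of the game. It is also NP-hard if bounded stakes is weakened to a bound on the total reward of each trajectory (Theorem~\ref{hard}).

\section{Background}

\subsection{CIRL Games}\label{games}

A game has a set $X$ of $N$ world states, a start state $x_0$, a horizon $T\ge1$ and a discount $\gamma\in[0,1]$. At each time $t<T$, the robot picks $a^R\in\AR$ and the human picks an action $a$. Her action set may depend on the state and has at most $K$ elements. The next state is drawn from $P(\cdot\mid x,a,a^R)$. Both players observe states and past actions.

The parameter $\theta$ is drawn from a prior $b$ and shown only to $\Hu$. The reward at time $t\in\{0,\dots,T\}$ is $c_t\,g_\theta(x_t)$, where $c_t\geq 0$ and $g_\theta\in[0,1]^X$. Rewards that depend on actions can be modelled by recording the last actions in the state. We access $b$ only by sampling.

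\medskip\noindent\textbf{Bounded Stakes} We assume throughout that
\[
S_t:=\sum_{s=t}^{T}\gamma^{s-t}c_s\le 1\qquad\text{for all }t .
\]
This covers a final payoff in $[0,1]$, as in the cooking game. It also covers normalized discounted reward ($c_t=1-\gamma$) and average reward ($c_t=1/(T+1)$).

\subsection{The Generalized Bellman Update}

A \emph{conditional plan} at time $t<T$ and state $x$ is a pair $\sigma=(a^R,v)$, where $v(a,x')$ is a plan at time $t+1$ and state $x'$. At time $T$ there is only the trivial plan. As in \cite{malik}, $\Hu$ knows the plan and reacts to it.

A human model consists of a \emph{choice rule} $\pi$, which turns Q-values into action probabilities, and a \emph{backup} $F$, which turns them into a value. Both may depend on the state. We let $\Hu$ act on a perceived reward vector $h=h_\theta\in[0,1]^X$, which in the usual case equals $g=g_\theta$. Her values are
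\begin{align}
Q_\sigma(h)_a&=\sum_{x'}P(x'\mid x,a,a^R)\,\alpha_{v(a,x')}(h),
&\alpha_\sigma(h)&=c_t h(x)+\gamma F(Q_\sigma(h)).\label{alpha}
\end{align}
The reward that the team actually collects is given by
\begin{align}
U_\sigma(h,g)_a&=\sum_{x'}P(x'\mid x,a,a^R)\,V_{v(a,x')}(h,g),
&V_\sigma(h,g)&=c_t g(x)+\gamma\,\big\langle\pi(Q_\sigma(h)),U_\sigma(h,g)\big\rangle.\label{value}
\end{align}
At time $T$ we have $\alpha=c_Th(x)$ and $V=c_Tg(x)$. The robot seeks a plan at $(0,x_0)$ that maximizes
\[
J(\sigma)=\mathbb E_{\theta\sim b}\,V_\sigma(h_\theta,g_\theta),
\]
and we write $J^*$ for the maximum. We consider two kinds of human.

\medskip\noindent\textbf{On-Policy Humans} Here $h=g$ and $F(Q)=\langle\pi(Q),Q\rangle$, so that $V_\sigma=\alpha_\sigma$. This is the generalized update of \cite{malik}. Their \emph{Boltzmann} human has $\pi_a(Q)\propto e^{\beta Q_a}$.

\medskip\noindent\textbf{Gradient Humans} Here $\pi=\nabla F$. This describes a person who optimizes in the presence of private random shocks to her payoffs \cite{rust}. The main example is the \emph{maximum causal entropy} human \cite{ziebart}. With $k$ actions available, she has
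\[
\pi_a(Q)\propto e^{\beta Q_a},\qquad F(Q)=\frac1\beta\ln\Big(\frac1k\sum_a e^{\beta Q_a}\Big).
\]
For either model with parameter $\beta$, a game with larger stakes $S$ can be rescaled. This replaces $\beta$ by $\beta S$ and an error $\varepsilon$ by $\varepsilon S$. Our real assumption is thus that $\beta S$ is bounded.

Such a human is far from useless. With two equally likely dishes and $\beta=5$, asking her once raises the success rate from $0.5$ to more than $0.99$.

\section{A Polynomial Form of the Bellman Update}

The natural way to handle a large $\Theta$ is to plan for a small sample from it. The danger is overfitting. A plan contains exponentially many decisions, and the value it gives to $\theta$ is a composition of $T$ layers of nonlinear functions. We show that this depth adds very little expressive power. Proofs appear in Appendix~\ref{proofs}.

\subsection{Regular Backups}\label{regular}

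We need $F$ to be a weighted average to first order, with an error controlled by the \emph{variance} of the perturbation.

\begin{defn}
Let $\kappa\ge1$. A backup $F:[0,1]^k\to\mathbb R$ is \emph{$\kappa$-regular} if the following hold.
\begin{enumerate}
\item[(i)] $F$ extends holomorphically to an open set containing all $Q+w$ with $Q\in[0,1]^k$, $w\in\mathbb C^k$ and $\|w\|_\infty\le1/\kappa$.
\item[(ii)] $F(c,\dots,c)=c$, and $p=\nabla F(Q)$ is a probability vector for every $Q\in[0,1]^k$.
\item[(iii)] For every such $Q$, and all $w_1,\dots,w_k$ of norm at most $1/\kappa$ in a commutative unital complex Banach algebra,
\begin{equation}\label{reg}
\|F(Q+w)-F(Q)-\bar w\|\le\kappa\sum_a p_a\|w_a-\bar w\|^2,\qquad\text{where }\bar w=\sum_a p_aw_a .
\end{equation}
\end{enumerate}
A human is $\kappa$-regular if she is an on-policy or a gradient human and all her backups are $\kappa$-regular.
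\end{defn}

In (iii), $F(Q+w)$ is defined by the Taylor series of $F$ at $Q$. We use only two algebras, the complex numbers and an algebra of truncated polynomials.

\begin{prop}\label{models}
The following humans are $\kappa$-regular.
\begin{enumerate}
\item[(a)] The maximum causal entropy human, with any $\beta>0$ and any number of actions, for $\kappa=\max\{1,4\beta\}$.
\item[(b)] The on-policy Boltzmann human, with $0<\beta<1$ and any number of actions, for $\kappa=8/(1-\beta)$.
\item[(c)] For some $\kappa$, any on-policy or gradient human whose backups come from a fixed finite collection of functions $F$ with these properties: $F$ is real-analytic near the cube $[0,1]^k$, has positive partial derivatives on the cube, and satisfies $F(0)=0$ and $F(Q+c\mathbf 1)=F(Q)+c$.
\end{enumerate}
\end{prop}

For a bounded number of actions, case (c) includes gradient humans with independent Gaussian shocks of any fixed positive variance. It also includes the on-policy Boltzmann human with $\beta=1$.

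\subsection{Every Plan Is Close to a Polynomial}

For a polynomial $\Phi$, let $\|\Phi\|_1$ be the sum of the absolute values of its coefficients.

\begin{thm}\label{poly}
Consider a game with bounded stakes and a $\kappa$-regular human. For $\varepsilon\in(0,1)$, put
\[
d=\big\lceil 2e^{8\kappa}\ln(12\kappa e^{8\kappa}/\varepsilon)\big\rceil,\qquad
W=\big(18\kappa d\ln(N+2)\big)^d .
\]
For every plan $\sigma$ there is a polynomial $\Phi_\sigma$ of degree at most $d$, with $\|\Phi_\sigma\|_1\le W$, such that
\[
|V_\sigma(h,g)-\Phi_\sigma(h,g)|\le\varepsilon
\]
for all $h,g\in[0,1]^X$ (with $h=g$ in the on-policy case).
\end{thm}

The proof uses one geometric fact twice. An average of points in a round ball lies inside the ball, at a depth at least proportional to the variance of the points divided by the radius. By \eqref{reg}, a backup differs from an average by at most a constant times that variance. So a backup maps every small enough round ball into itself, and nothing accumulates as the horizon grows.

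We first apply this to discs in the complex plane.

\begin{lem}\label{disc}
Under the assumptions of Theorem~\ref{poly}, let $\sigma$ be a plan at time $t$. Then $\alpha_\sigma$ extends holomorphically to the set of all $h+\xi$ with $h\in[0,1]^X$, $\xi\in\mathbb C^X$ and $\|\xi\|_\infty<1/(2\kappa)$. On this set,
\[
|\alpha_\sigma(h+\xi)-\alpha_\sigma(h)|\le S_t\|\xi\|_\infty .
\]
\end{lem}

By Barvinok's interpolation method \cite{barvinok}, the value at the true reward can then be recovered approximately from a few Taylor coefficients at the zero reward. This bounds the degree. Low degree alone is not enough, because there are about $N^d$ monomials and a sample of that size would be useless.

We therefore run the Bellman update on polynomials and apply the same fact again. The $\ell_1$ ball is not round. In dimension $M$, however, it is within a constant factor of an $\ell_q$ ball whose curvature is of order $1/\ln M$.

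\begin{lem}\label{coef}
Under the assumptions of Theorem~\ref{poly}, let $\alpha_\sigma=\sum_{j\ge1}A_j$ be the Taylor expansion at $0$, with $A_j$ homogeneous of degree $j$. For all $1\le j\le d$,
\[
\|A_j\|_1\le3\big(18\kappa d\ln(N+2)\big)^{j-1}.
\]
\end{lem}

\subsection{Sampling the Reward Parameter}

Given independent draws $\theta_1,\dots,\theta_m$ from $b$, let $\hat J(\sigma)=\frac1m\sum_iV_\sigma(h_{\theta_i},g_{\theta_i})$.

\begin{thm}\label{sample}
For each $\kappa$ there is a constant $C_\kappa$ with the following property. Consider a game with bounded stakes, a $\kappa$-regular human and any prior. Let $\varepsilon,\delta\in(0,1)$ and
\[
m\ \ge\ m(\varepsilon,\delta):=\Big\lceil\big(\ln(3N/\varepsilon)\big)^{C_\kappa\ln(3/\varepsilon)}\,\ln(2/\delta)\Big\rceil .
\]
Then with probability at least $1-\delta$, every plan $\sigma$ satisfies $|\hat J(\sigma)-J(\sigma)|\le\varepsilon$.
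\end{thm}

The sample size does not depend on $T$, $\Theta$ or $\AR$, and it depends on $K$ only through $\kappa$. The real human need not resemble any of the sampled ones.

\section{Adapting Value Iteration}

\noindent\textbf{Background} The value iteration of \cite{malik} builds plans backwards from the horizon and prunes them by comparing $\alpha$-vectors. Even in low dimension, exact pruning gives no useful bound on the number of plans that survive.

\medskip\noindent\textbf{Our Adaptation} We label each plan with its values $\alpha_\sigma$ and $V_\sigma$ on the $m$ samples. This is a point of $[0,1]^{2m}$. We prune with a grid of side $\eta$, using three operations.

\begin{itemize}
\item \textsc{Trim} keeps one item of a list from each occupied grid cell.
\item \textsc{Sum} takes lists $\mathcal L_1,\dots,\mathcal L_n$ of vectors and forms sums with one term from each. It adds one list at a time and applies \textsc{Trim} after each addition. Every surviving sum remembers its terms.
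\item \textsc{Combine} takes a list $\mathcal L_a$ of vectors $(Q_{a,i},U_{a,i})_{i\le m}$ for each of the $k$ human actions. It returns tuples with one item from each list. In case (c) of Proposition~\ref{models} it returns all tuples. In cases (a) and (b) it replaces each item by
\[
\tfrac1k\big(e^{\beta Q_{a,i}},\,e^{\beta Q_{a,i}}U_{a,i}\big)_{i\le m}
\]
and returns the tuples that survive \textsc{Sum}.
\end{itemize}

A tuple specifies a continuation plan for every pair $(a,x')$. Together with $a^R$, it therefore specifies a plan.

\begin{algorithm}[h]
\caption{Sampled Value Iteration for CIRL}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $\theta_1,\dots,\theta_m$ from $b$
\STATE $\Gamma_T(x)\gets$ the trivial plan, for each $x\in X$
\FOR{$t=T-1,\dots,0$ and $x\in X$}
  \STATE $\Gamma_t(x)\gets\emptyset$
  \FOR{$a^R\in\AR$}
    \STATE $\mathcal L_a\gets\textsc{Sum}\big(P(x'\mid x,a,a^R)\cdot\text{labels of }\Gamma_{t+1}(x'):x'\in X\big)$, for each action $a$ of $\Hu$
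    \STATE Add to $\Gamma_t(x)$ the plans given by $\textsc{Combine}\big((\mathcal L_a)_a\big)$, labelled using \eqref{alpha} and \eqref{value}
  \ENDFOR
  \STATE $\Gamma_t(x)\gets\textsc{Trim}(\Gamma_t(x))$
\ENDFOR
\STATE \textbf{Return} the plan in $\Gamma_0(x_0)$ with the largest $\hat J$
\end{algorithmic}
\end{algorithm}

Plans are stored with pointers to their continuations, so the output is a finite-state controller. We count an arithmetic operation, an evaluation of $\exp$, $F$ or $\pi$, and a draw from the prior as one step each.

\begin{thm}\label{scheme}
Fix a human model from Proposition~\ref{models}. Given a game with bounded stakes and $\varepsilon,\delta\in(0,1)$, run Algorithm~\ref{alg} with $m=m(\varepsilon/3,\delta)$ and a suitable $\eta$ of order $\varepsilon/(T^2(N+K))$. With probability at least $1-\delta$, it returns a plan with $J(\sigma)\ge J^*-\varepsilon$. It takes
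\[
|\AR|\cdot(2TNK/\varepsilon)^{O(m)}
\]
steps. For fixed $\varepsilon$ and $\delta$ this is $|\AR|\cdot(2TNK)^{\operatorname{polylog}(N)}$, regardless of the size of $\Theta$.
\end{thm}

The scheme also applies to infinite-horizon games with $\gamma<1$ and $c_t=1-\gamma$. It suffices to truncate them at $T=O\big(\frac1{1-\gamma}\ln\frac{2\kappa}{\varepsilon(1-\gamma)}\big)$, as we check after the proof.

\section{Related Work}

\noindent\textbf{Algorithms for CIRL} Hadfield-Menell et al.\ \cite{cirl} reduced CIRL to a POMDP, and Fisac et al.\ \cite{fisac} introduced a noisily rational teacher. Our starting point is the update of Malik et al.\ \cite{malik}. The guarantees stated there for point-based and Monte Carlo planning need a dense set of beliefs or hold in the limit. AssistanceZero \cite{laidlaw} scales well empirically but has no optimality guarantee. Ananthakrishnan et al.\ \cite{anan} obtain the best possible ratio, $1-1/e$, for repeated games with one exchange per round. Lazarski and Fisac \cite{lazarski} solve exactly a class of games in which one action can reveal the goal at no cost. We allow arbitrary dynamics and horizons, and restrict the human's precision instead.

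\medskip\noindent\textbf{POMDP Algorithms} The general bounds for evaluating many policies on one sample grow with the dimension of the policy class \cite{kmn,pegasus}. Bounds for particle beliefs grow with the planning depth \cite{lim}. Theorem~\ref{sample} covers all conditional plans and does not depend on the depth. Golowich, Moitra and Rohatgi \cite{gmr} plan in quasi-polynomial time when every observation is informative about the hidden state. Here the human's actions may be uninformative for long periods, and their distribution depends on the robot's future plan.

\medskip\noindent\textbf{Techniques} Lemma~\ref{interp} and the map used to prove it follow Barvinok \cite{barvinok}. Invariant complex regions for tree recursions are a standard companion to his method \cite{peters}. In continuous time, recursions with a variance-like correction are quadratic backward stochastic differential equations, which have power series expansions for small data \cite{tevzadze,kramkov}. Replacing $\ell_1$ by a nearby $\ell_q$ norm is a device from convex optimization \cite{ny}. The form of Theorem~\ref{poly} recalls Mansour's approximation of DNF formulas \cite{mansour}. Trimming lists on a grid is classical \cite{ibarra,py}. The new ingredient is the horizon-free control of the Bellman recursion, above all the coefficient bound in Lemma~\ref{coef}, together with its use for planning.

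\section{Discussion}

\subsection{What Must the Robot Know About the Human?}

Theorem~\ref{poly} says that only low-order statistics of the prior matter. Suppose that two priors give every monomial of degree at most $d$ the same mean, up to $\varepsilon/W$. They then give every plan the same value, up to $3\varepsilon$. A plan that is optimal for one is within $6\varepsilon$ of optimal for the other.

For a gradient human, the prior can also describe uncertainty about her behavior. A systematic bias in her rewards is a type with $h_\theta\ne g_\theta$. A maximum causal entropy human with rationality $\beta_\theta\le\beta$ acts exactly like one with rationality $\beta$ and $h_\theta=(\beta_\theta/\beta)g_\theta$. Theorem~\ref{scheme} therefore plans against any joint prior over rewards, such biases and bounded rationality levels.

\subsection{Are the Assumptions Needed?}

Neither the bound on $\beta$ nor the bound on the stakes can simply be removed, unless NP has randomized quasi-polynomial algorithms.

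\begin{thm}\label{hard}
Consider games with an explicitly listed $\Theta$, with $h=g$, and with a maximum causal entropy human.
\begin{enumerate}
\item[(a)] If $\beta\geq\ln(9K)$, it is NP-hard to distinguish $J^*\ge0.9$ from $J^*\le0.64$, even with bounded stakes and $T=2$. The same holds for a rational human.
\item[(b)] Fix any $\beta>0$, and replace bounded stakes by the condition that every trajectory has total reward in $[0,1]$ for every $\theta$. Then for some $\varepsilon>0$ it is NP-hard to find a plan within $\varepsilon$ of optimal.
\end{enumerate}
\end{thm}

Part (a) is an easy variant of the known hardness of a single exchange \cite{anan}, and we include it for contrast.

\subsection{Limitations}

Theorem~\ref{scheme} is a statement about complexity and does not yet give a practical solver. The exponent of the polylogarithm is $e^{O(\kappa)}\log(3/\varepsilon)$, which is very large. We do not know whether polynomial time is possible. The proof also needs a monotone backup. The on-policy Boltzmann backup loses this property for large $\beta$ (see also \cite{asadi}), so we make no claim about it there. In particular, we cover the value $\beta=5$ used in the experiments of \cite{malik} only for the maximum causal entropy human.

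\appendix
\section{Proofs}\label{proofs}

Condition (ii) makes a regular backup monotone and $1$-Lipschitz in the supremum norm, with $\min_aQ_a\le F(Q)\le\max_aQ_a$. Since $S_t=c_t+\gamma S_{t+1}$, induction shows that $\alpha_\sigma$ and $V_\sigma$ lie in $[0,S_t]$ for a plan at time $t$. In particular, all real Q-vectors lie in the unit cube. We also use the inequality
\begin{equation}\label{root}
\sqrt{\rho^2-D}\le\rho-\frac{D}{2\rho}\qquad(\rho>0,\ 0\le D\le\rho^2).
\end{equation}

\begin{proof}[\textbf{Proof of Proposition~\ref{models}}]
Put $y_a=w_a-\bar w$, so that $\sum_ap_ay_a=0$ and $\|y_a\|\le2/\kappa$. Every backup in the proposition commutes with adding a constant. Hence
\[
F(Q+w)-F(Q)-\bar w=F(Q+y)-F(Q).
\]
This identity and those below are identities of power series. The series converge absolutely at the stated norms, so the identities hold in any commutative Banach algebra. We use $e^s-1-s\le s^2$ and $e^s-1\le2s$ for $s\in[0,1]$.

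In cases (a) and (b), condition (i) holds because $\sum_ae^{\beta Q_a}$ has positive real part whenever all $|\mathrm{Im}\,Q_a|<\pi/(2\beta)$.

(a) Here $p=\pi(Q)$, which gives (ii). We have
\[
F(Q+y)-F(Q)=\beta^{-1}\log(1+E),\qquad E=\sum_ap_a(e^{\beta y_a}-1-\beta y_a).
\]
Since $\beta\|y_a\|\le1/2$, we get $\|E\|\le\beta^2\sum_ap_a\|y_a\|^2\le1/4$. Thus $\|\log(1+E)\|\le2\|E\|$, and \eqref{reg} follows from $2\beta\le\kappa$.

(b) Write $\pi_a=\pi_a(Q)$ and $G_a=Q_a-F(Q)\in[-1,1]$, so that $\sum_a\pi_aG_a=0$. Differentiation gives
\[
p_a=\pi_a(1+\beta G_a)\ge(1-\beta)\pi_a,
\]
and these numbers sum to 1. This gives (ii). Next,
\[
F(Q+y)-F(Q)=\Big(\sum_a\pi_ae^{\beta y_a}\Big)^{-1}\sum_a\pi_ae^{\beta y_a}(G_a+y_a).
\]
The last sum has constant term $0$ and linear term $\sum_ap_ay_a=0$. It therefore equals
\[
\sum_a\pi_a\big[G_a(e^{\beta y_a}-1-\beta y_a)+y_a(e^{\beta y_a}-1)\big],
\]
which has norm at most $3\sum_a\pi_a\|y_a\|^2$. Since $\|y_a\|\le1/4$, the sum being inverted is within $1/2$ of $1$, so its inverse has norm at most 2. The product has norm at most $\frac{6}{1-\beta}\sum_ap_a\|y_a\|^2$.

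(c) The partial derivatives are positive, and they sum to 1 because $F$ commutes with adding a constant. By compactness they are bounded below by some $p_{\min}>0$, and $F$ has a bounded holomorphic extension to a complex neighborhood of the cube. Cauchy's estimates bound its Taylor coefficients uniformly in $Q$. The linear term of $F(Q+y)-F(Q)$ vanishes, so for all sufficiently small $y$,
\[
\|F(Q+y)-F(Q)\|\le C\max_a\|y_a\|^2\le\frac{C}{p_{\min}}\sum_ap_a\|y_a\|^2 .
\]
Any sufficiently large $\kappa$ works for the whole finite collection.
\end{proof}

For the two examples of case (c), note that the Gaussian backup is, up to an additive constant, the convolution of $\max_a Q_a$ with a Gaussian. It is analytic, and its partial derivatives are the choice probabilities, which are positive. The Boltzmann backup with $\beta=1$ has $p_a=\pi_a(1+G_a)>0$, because $Q_a=0$ forces $F(Q)<1$.

\begin{proof}[\textbf{Proof of Lemma~\ref{disc}}]
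We use backward induction on $t$. The claim is immediate at $t=T$. For $t<T$, put
\[
Q=Q_\sigma(h),\qquad w=Q_\sigma(h+\xi)-Q,\qquad \rho=S_{t+1}\|\xi\|_\infty<\frac1{2\kappa}.
\]
By induction, $Q_\sigma$ is holomorphic and $|w_a|\le\rho$ for all $a$. So $Q+w$ lies in the domain of $F$, and \eqref{alpha} defines a holomorphic extension of $\alpha_\sigma$.

We claim that $|F(Q+w)-F(Q)|\le\rho$. This is clear if $\rho=0$. Otherwise let $p=\nabla F(Q)$ and $D=\sum_ap_a|w_a-\bar w|^2$. Then
\[
|\bar w|^2=\sum_ap_a|w_a|^2-D\le\rho^2-D .
\]
By \eqref{reg} and \eqref{root},
\[
|F(Q+w)-F(Q)|\le\rho-\frac D{2\rho}+\kappa D\le\rho .
\]
Hence $|\alpha_\sigma(h+\xi)-\alpha_\sigma(h)|\le c_t\|\xi\|_\infty+\gamma\rho=S_t\|\xi\|_\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{coef}}]
Let $\mathcal B$ be the algebra of polynomials in indeterminates $(Z_x)_{x\in X}$, with all terms of degree above $d$ set to zero. It is a commutative unital Banach algebra under $\|\cdot\|_1$, of dimension $M\le(N+1)^d$. All the elements that we use have real coefficients.

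Put $L=d\ln(N+2)\ge1$ and $q=1+1/L\in(1,2]$. Let $\|\cdot\|_q$ be the $\ell_q$ norm of the coefficient vector. Since $M^{1-1/q}\le e$, H\"older's inequality gives
\begin{equation}\label{equiv}
\|w\|_q\le\|w\|_1\le3\|w\|_q .
\end{equation}
We use the sharp uniform convexity of $\ell_q$ for $1<q\le2$ \cite{bcl}:
\[
\tfrac12\big(\|u+y\|_q^2+\|u-y\|_q^2\big)\ge\|u\|_q^2+(q-1)\|y\|_q^2 .
\]
It implies that $s\mapsto\|u+sy\|_q^2-(q-1)s^2\|y\|_q^2$ is midpoint convex, and hence convex. Comparing this function with its tangent at $s=0$ gives
\[
\|u+y\|_q^2\ge\|u\|_q^2+\ell_u(y)+(q-1)\|y\|_q^2,
\]
where the linear map $\ell_u$ is the derivative of $\|\cdot\|_q^2$ at $u$. Take $u=\bar w$ and $y=w_a-\bar w$, and average over $a$. For every probability vector $p$ we obtain
\begin{equation}\label{round}
\sum_ap_a\|w_a\|_q^2\ \ge\ \|\bar w\|_q^2+\frac DL,\qquad D:=\sum_ap_a\|w_a-\bar w\|_q^2 .
\end{equation}

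Let $r=1/(18\kappa L)$. For each plan $\sigma$, let $\tilde\alpha_\sigma=\sum_{j=1}^dr^jA_j(Z)\in\mathcal B$ be the truncated Taylor series of $\alpha_\sigma(rZ)$. All values vanish at the zero reward, so these series have no constant term. Composition of power series then gives
\[
\tilde\alpha_\sigma=c_t\,rZ_x+\gamma F(w),\qquad w_a=\sum_{x'}P(x'\mid x,a,a^R)\,\tilde\alpha_{v(a,x')},
\]
where $F(w)$ is evaluated by the Taylor series of $F$ at $0$.

We show by backward induction that $\|\tilde\alpha_\sigma\|_q\le S_tr$. This is immediate at $t=T$. For $t<T$, the induction hypothesis gives $\|w_a\|_q\le\rho:=S_{t+1}r\le r$. If $\rho=0$ then $F(w)=0$. Otherwise, note that $\|w_a\|_1\le3r\le1/\kappa$. We may therefore apply \eqref{reg} in $\mathcal B$ at $Q=0$, with $p=\nabla F(0)$. Together with \eqref{equiv} it gives
\[
\|F(w)-\bar w\|_q\le9\kappa D .
\]
By \eqref{round} and \eqref{root},
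\[
\|\bar w\|_q\le\rho-\frac{D}{2L\rho}\le\rho-9\kappa D .
\]
Thus $\|F(w)\|_q\le\rho$, and $\|\tilde\alpha_\sigma\|_q\le c_tr+\gamma S_{t+1}r=S_tr$. This completes the induction.

Finally, $r^j\|A_j\|_1\le\|\tilde\alpha_\sigma\|_1\le3r$, which is the claimed bound.
\end{proof}

\begin{lem}[after Barvinok]\label{interp}
Let $\kappa$, $\varepsilon$ and $d$ be as in Theorem~\ref{poly}. There are weights $\omega_0,\dots,\omega_{d-1}\in[0,1]$ with the following property. Suppose that $f$ is holomorphic with $|f|\le6\kappa$ on
\[
\Omega=\{\lambda\in\mathbb C:\operatorname{dist}(\lambda,[0,1])<1/(4\kappa)\},
\]
and has Taylor coefficients $f_j$ at $0$. Then $\big|f(1)-\sum_{j<d}\omega_jf_j\big|\le\varepsilon$.
\end{lem}

\begin{proof}
Put $\tau=1/(8\kappa)$, $s=1-e^{-8\kappa}$ and $R=(1-e^{-8\kappa-1})/s>1$. Let
\[
\varphi(\zeta)=-\tau\log(1-s\zeta).
\]
This function has nonnegative Taylor coefficients, with $\varphi(0)=0$ and $\varphi(1)=1$.

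For $|\zeta|\le R$, the number $1-s\zeta$ has positive real part and modulus in $[e^{-8\kappa-1},2]$. Hence $\mathrm{Re}\,\varphi\in[-\tau,1+\tau]$ and $|\mathrm{Im}\,\varphi|\le1.6\,\tau$. So $\varphi(\zeta)$ is at distance less than $2\tau$ from $[0,1]$, and it lies in $\Omega$.

Write $f(\varphi(\zeta))=\sum_nu_n\zeta^n$. Cauchy's estimates give $|u_n|\le6\kappa R^{-n}$. Let $\mu=1-1/R$, and note that $\mu\ge(1-1/e)e^{-8\kappa}\ge e^{-8\kappa}/2$. Then
\[
\Big|f(1)-\sum_{n<d}u_n\Big|\le\frac{6\kappa e^{-\mu d}}{\mu}\le12\kappa e^{8\kappa}\exp\big(-de^{-8\kappa}/2\big)\le\varepsilon .
\]
Let $\omega_j$ be the sum of the coefficients of $\varphi^j$ in degrees below $d$. Since $\varphi(0)=0$, we have $\sum_{n<d}u_n=\sum_{j<d}\omega_jf_j$. Since the coefficients of $\varphi^j$ are nonnegative and sum to 1, we have $\omega_j\in[0,1]$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{poly}}]
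Fix $\sigma$, $h$ and $g$. By Lemma~\ref{disc}, $|\alpha_\sigma|\le3/2$ at all points at distance less than $1/(2\kappa)$ from the cube.

For an on-policy human, let $f(\lambda)=\alpha_\sigma(\lambda h)$. This function is holomorphic and bounded by $3/2$ on $\Omega$. It has $f(1)=V_\sigma(h,h)$, $f_0=0$ and $f_j=A_j(h)$ for $j\geq1$.

For a gradient human, differentiate \eqref{alpha} in the direction $g$. Since $\pi=\nabla F$, the result is the recursion \eqref{value}. Therefore $V_\sigma(h,g)=\langle\nabla\alpha_\sigma(h),g\rangle$. Let
\[
f(\lambda)=\sum_x g(x)\,\partial_x\alpha_\sigma(\lambda h).
\]
For $\lambda\in\Omega$, the function $s\mapsto\alpha_\sigma(\lambda h+sg)$ is holomorphic and bounded by $3/2$ on the disc $|s|\le1/(4\kappa)$. Cauchy's estimate gives $|f(\lambda)|\le6\kappa$. Here $f(1)=V_\sigma(h,g)$ and $f_j=\langle\nabla A_{j+1}(h),g\rangle$. The latter is a polynomial in $(h,g)$ of degree at most $j+1$, with coefficient norm $(j+1)\|A_{j+1}\|_1$.

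In both cases let $\Phi_\sigma=\sum_{j<d}\omega_jf_j$. The weights do not depend on $(h,g)$, so this is a polynomial of degree at most $d$. By Lemma~\ref{interp} it is within $\varepsilon$ of $V_\sigma$. With $B=18\kappa d\ln(N+2)\ge18d$, Lemma~\ref{coef} gives
\[
\|\Phi_\sigma\|_1\le\sum_{j=1}^dj\|A_j\|_1\le3d\sum_{j=1}^dB^{j-1}\le6dB^{d-1}\le B^d=W.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{sample}}]
Take $d$ and $W$ from Theorem~\ref{poly} at accuracy $\varepsilon/3$. There are at most $(2N+1)^d$ monomials of degree at most $d$ in $(h,g)$, and each takes values in $[0,1]$. Suppose that
\begin{equation}\label{msize}
m\ge5W^2\varepsilon^{-2}\ln\big(2(2N+1)^d/\delta\big).
\end{equation}
By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every such monomial has a sample mean within $\varepsilon/(3W)$ of its true mean. This event does not refer to any plan. When it occurs, the sample mean and true mean of every $\Phi_\sigma$ differ by at most $\varepsilon/3$. Replacing $\Phi_\sigma$ by $V_\sigma$ changes each mean by at most $\varepsilon/3$. So $|\hat J(\sigma)-J(\sigma)|\le\varepsilon$ for all $\sigma$.

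It remains to simplify \eqref{msize}. Let $\Lambda=\ln(3N/\varepsilon)\ge\ln3>1$. We have $d=O_\kappa(\ln(3/\varepsilon))$, and $\ln(N+2)$, $\ln(2N+1)$ and $\ln(3/\varepsilon)$ are all at most $\Lambda$. So the right side of \eqref{msize} is at most $\Lambda^{C_\kappa\ln(3/\varepsilon)}\ln(2/\delta)$ for a suitable $C_\kappa$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{scheme}}]
All distances below are in the supremum norm.

\emph{Sensitivity of the choice rule.} Apply \eqref{reg} to small real perturbations. It shows that the Hessian $H$ of $F$ at any point of the cube satisfies $|w^\top Hw|\le2\kappa\operatorname{Var}_p(w)$. By polarization,
\[
|w^\top Hu|\le\kappa\big(\operatorname{Var}_p(w)+\operatorname{Var}_p(u)\big)\le2\kappa\qquad\text{when }\|w\|_\infty,\|u\|_\infty\le1 .
\]
Integrating along a segment, we get for a gradient human and all $Q,Q',U\in[0,1]^k$ that
\begin{equation}\label{lip}
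|\langle\pi(Q)-\pi(Q'),U\rangle|\le2\kappa\|Q-Q'\|_\infty .
\end{equation}

\emph{Error of the list operations.} Each call to \textsc{Trim} retains an item within $\eta$ of any given item. So for any choice of one term from each of $n$ lists, \textsc{Sum} retains a choice whose sum is within $n\eta$ of it.

Now consider \textsc{Combine} in cases (a) and (b). For one sample, write
\[
Y_0=\frac1k\sum_ae^{\beta Q_a}\ge1,\qquad Y_1=\frac1k\sum_ae^{\beta Q_a}U_a\in[0,Y_0].
\]
Then $\langle\pi(Q),U\rangle=Y_1/Y_0$. The backup $F(Q)$ equals $\beta^{-1}\ln Y_0$ in case (a). It equals $Y_1/Y_0$ in case (b), where $U=Q$. If $Y_0$ and $Y_1$ move by at most $K\eta$, these quantities move by at most $CK\eta$, where $C=\max\{2,1/\beta\}$. So for every tuple, \textsc{Combine} returns one whose label is within $CK\eta$ of it. In case (c) there is no error, and we take $C=2$.

\emph{Accumulated error.} Let $\Delta=(N+CK+1)\eta$. We find numbers $e_t$ and $e'_t$ such that every plan at $(t,x)$ has a representative in $\Gamma_t(x)$ whose $\alpha$-values are within $e_t$ of its own, and whose $V$-values are within $e'_t$, on all samples. We may take $e_T=e'_T=0$.

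Given a plan at time $t$, replace each continuation by its representative. Then pass to the items retained by \textsc{Sum}. This moves $Q$ by at most $e_{t+1}+N\eta$ and $U$ by at most $e'_{t+1}+N\eta$. The calls to \textsc{Combine} and \textsc{Trim} add at most $(CK+1)\eta$ to the error in the label. Since $F$ is $1$-Lipschitz, we may take $e_t=(T-t)\Delta$.

For an on-policy human we may take $e'_t=e_t$. For a gradient human, \eqref{lip} allows
\[
e'_t=e'_{t+1}+2\kappa T\Delta+\Delta .
\]
In both cases $e'_0\le3\kappa T^2\Delta$. Choose $\eta$ so that $3\kappa T^2\Delta=\varepsilon/3$.

Let $\sigma^*$ be optimal and let $\sigma$ be the output. On the event of Theorem~\ref{sample} at accuracy $\varepsilon/3$,
\[
J(\sigma)\ge\hat J(\sigma)-\varepsilon/3\ge\hat J(\sigma^*)-2\varepsilon/3\ge J^*-\varepsilon .
\]

\emph{Running time.} Every trimmed list lies in a box of constant side in $\mathbb R^{2m}$, so it has at most $(O(1/\eta))^{2m}$ items. Each addition in \textsc{Sum} examines pairs of items. In case (c), \textsc{Combine} examines tuples of bounded length. For each triple $(t,x,a^R)$ there are $O(KN)$ such operations. The total is $|\AR|\cdot(2TNK/\varepsilon)^{O(m)}$.
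\end{proof}

\noindent\emph{Infinite horizon.} Let $\gamma<1$ and $c_t=1-\gamma$. The recursions \eqref{alpha} and \eqref{value} for an infinite plan have unique solutions in $[0,1]$, by contraction. Truncating the plan at $T$ changes its Q-values at time $t<T$ by at most $\gamma^{T-t}$. For an on-policy human, it therefore changes the initial value by at most $\gamma^{T+1}$. For a gradient human, \eqref{lip} bounds the change by $(2\kappa T+1)\gamma^{T+1}$. For the horizon stated after Theorem~\ref{scheme}, this is at most $\varepsilon/3$. Any extension of an $(\varepsilon/3)$-optimal plan for the truncated game is then within $\varepsilon$ of optimal.

\begin{proof}[\textbf{Proof of Theorem~\ref{hard}}]
(a) Feige \cite{feige} showed the following. For every $\nu>0$, given a set system and an integer $K$, it is NP-hard to distinguish the case that some $K$ sets cover all elements from the case that any $K$ sets cover at most a $1-1/e+\nu$ fraction. Choose $\nu$ so that this fraction is at most $0.64$.

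Let $\theta$ be a uniformly random element. At time 0 the human picks one of $K$ messages. At time 1 she has a single action, and the robot picks a set, which becomes the final state. The only reward is a final payoff of 1 if that set contains $\theta$, and $\gamma=1$. A plan amounts to a list of $K$ sets. An uncovered $\theta$ has value 0. A covered $\theta$ has value at least $e^\beta/(e^\beta+K-1)\ge0.9$, and has value 1 if the human is rational. This gives the stated gap.

(b) We reduce from Max-Cut, which is NP-hard to approximate within any factor above $16/17$ \cite{hastad}. Let $\theta=(i,j)$ be a uniformly random edge with a random orientation, and let $\gamma=1$. At time 0 the human either quits, with reward 0, or starts the task. If she starts, she has a single action from then on, and the robot colors the vertices one per step. The team receives $1/2$ when $i$ is colored red and $1/2$ when $j$ is colored blue. Every trajectory has total reward in $[0,1]$, and a plan amounts to a coloring.

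Let $\psi(u)=e^u/(1+e^u)$. If the coloring pays $G$ to type $\theta$, her value is $G\,\psi(\beta G)$. A cut edge pays 1 in one orientation and 0 in the other. An uncut edge pays $1/2$ in both. A coloring that cuts a fraction $\chi$ of the edges therefore has
\[
J=\tfrac12\psi(\beta/2)+\tfrac12\chi\,\big(\psi(\beta)-\psi(\beta/2)\big).
\]
Take $\varepsilon=(\psi(\beta)-\psi(\beta/2))/100$. A plan within $\varepsilon$ of optimal has $\chi$ within $1/50$ of the maximum. The maximum is at least $1/2$, so the approximation ratio is at least $0.96>16/17$.
\end{proof}

\end{document}
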